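\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\mse}{\mathtt{MSE}}
\newcommand{\auc}{\mathtt{AUC}}
\newcommand{\aucest}{\widehat{\mathtt{AUC}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\nmin}{n_{\min}}
\DeclareMathOperator{\med}{median}

\title{A Short Proof for Private AUC Estimation\\ in the Local Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the estimation of the Area under the ROC Curve (AUC)
under local differential privacy (LDP). For $n$ users with arbitrary scores in
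a domain of size $2^\alpha$, Bell, Bellet, Gasc\'on and Kulkarni gave a
non-interactive protocol with Mean Squared Error (MSE)
$O(\alpha^3/n\epsilon^2)$ under $\epsilon$-LDP and
$O(\alpha^2\log(1/\delta)/n\epsilon^2)$ under $(\epsilon,\delta)$-LDP. We
prove their theorem, including its bounds on communication, time and space, by
one elementary variance computation. Users are placed in random groups and send
one bit each, and the server multiplies two sums per group. The MSE is
$O(\alpha^2/n\epsilon^2)$ under pure $\epsilon$-LDP, which implies both rates.
Separately, we give a short argument that attains their explicit error bound,
with smaller constants, from the noisy hierarchical histograms that they use.
\end{abstract}

\section{Introduction}

In the local model of differential privacy (LDP), each user randomizes their
data before an untrusted server sees it \citep{KLNRS11,DJW13}. Averages over
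users are easy to estimate in this model. Averages over \emph{pairs} of users
are harder, since nobody holds both arguments of a term. A basic example is the
Area under the ROC Curve (AUC), the fraction of positive--negative pairs in
which the positive user has the higher score.

In this paper, we are concerned with the main theorem of \citet{BBGK20}, their
Theorem~4. For $n$ users with public labels and private scores in a domain of
size $d=2^\alpha$, it provides a one-round protocol for AUC with Mean Squared
Error (MSE)
\begin{equation}
\label{eq:target}
O\Big(\frac{\alpha^2\log(1/\delta)}{n\epsilon^2}\Big)
\text{ under $(\epsilon,\delta)$-LDP},
\qquad
O\Big(\frac{\alpha^3}{n\epsilon^2}\Big)\text{ under $\epsilon$-LDP},
\end{equation}
using one bit per user, $O(n\log d)$ server time and $O(\log d)$ additional
server space. Their protocol estimates a hierarchical histogram of each class
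and adds up products of noisy counts. There are about $d$ such products, too
many to tolerate the noise in all of them, so the tree is pruned adaptively.
The analysis bounds the number of surviving nodes by induction, controls the
bias from pruning, and treats two further error terms by martingale arguments.
A frequency oracle and composition theorems then complete the proof.

Two other routes are known. \citet{CM23} turn a hierarchical histogram into
buckets of nearly equal mass. They obtain expected absolute error
$O(\alpha/\epsilon\sqrt n)$, so the saving of a factor $\alpha$ in squared
error goes back to them. \citet{GKKMS23} deduce an MSE of
$O(\alpha^3/n\epsilon^2)$ from a general result on quadratic forms. Their
argument is short, but it relies on a bound for the factorization norm of the
comparison matrix, the Johnson--Lindenstrauss lemma and a sub-Gaussian
randomizer for vectors. Both works also protect the labels, and in both the
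users send vectors.

In this work, we show that none of these tools is needed for the theorem. Our
results are the following.
\begin{enumerate}
\item We give an $\epsilon$-LDP protocol with MSE $O(\alpha^2/n\epsilon^2)$, in
which each user sends one bit and the server makes one pass over the bits with
a constant number of counters (Theorem~\ref{thm:main}). This implies every
claim in Theorem~4 of \citet{BBGK20}. The proof computes a mean, a covariance
and a second moment, and it invokes no outside result.
\item The technical step of \citet{BBGK20}, their Theorem~3, is an explicit
bound on the accuracy obtained from unbiased hierarchical histograms. We reach
a smaller bound from the same input, under fewer hypotheses, with an estimator
that does not prune (Theorem~\ref{thm:hist}). This is not used for the first
result. It also yields the rates \eqref{eq:target} without public randomness.
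\end{enumerate}

The ingredients of our main protocol are known. Comparing two numbers at their
first differing bit underlies the recursion of \citet{BBGK20}. Estimating an
inner product by a product of two randomly signed sums comes from the streaming
literature \citep{AMS99,AGMS99}. To estimate collision probability under LDP,
\citet{BBGMS22} let pairs of users share a hash function. \citet{BS25}, whose
protocol is the closest to ours, let groups of users share a one-bit hash
function. What we add is to sample the bit position together with the hash
function, and to observe that with independent group assignments the
contributions of different groups have nonpositive covariance on every dataset.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:groups}
presents the main protocol, Section~\ref{sec:hist} the estimator for
hierarchical histograms, and Section~\ref{sec:conclu} compares them. Complete
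proofs are in Appendices~\ref{app:groups} and~\ref{app:hist}.

\section{Background}
\label{sec:background}

This section sets up notation for AUC and for local privacy.

\subsection{Area Under the ROC Curve}

The users form two publicly known classes $I^+$ and $I^-$, of sizes
$n^+,n^-\ge1$. We put $n=n^++n^-$ and $\nmin=\min(n^+,n^-)$. User $i$ holds a
score $s_i\in[0..d-1]$, where $d=2^\alpha$ and $\alpha\ge1$. The target is
\[
\auc=\frac{U}{n^+n^-},\qquad
U=\sum_{i\in I^+}\sum_{j\in I^-}\II[s_i>s_j].
\]
The scores are arbitrary and fixed, and ties are allowed. All expectations are
over the coins of the protocol. We identify $x\in[0..d-1]$ with its binary
expansion $x_1\cdots x_\alpha$, most significant bit first, and write $x_{<l}$
and $x_{\le l}$ for its prefixes of lengths $l-1$ and $l$.

As usual, rates such as \eqref{eq:target} refer to $\epsilon=O(1)$, to $\delta$
bounded away from $1$, and to classes of comparable size. For general class
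sizes $n$ is replaced by $\nmin$, as in the appendix of \citet{BBGK20}. Our
main bound is stated for all $\epsilon$ and all class sizes.

\subsection{Local Differential Privacy}

\begin{definition}
A randomizer $\RR$ is $(\epsilon,\delta)$-LDP if
$\Pr[\RR(x)\in O]\le e^\epsilon\Pr[\RR(x')\in O]+\delta$ for any two inputs
$x,x'$ and any set $O$ of outputs. When $\delta=0$ we say $\epsilon$-LDP.
\end{definition}

\textbf{Randomized response.} Let $\theta=(e^\epsilon-1)/(e^\epsilon+1)$, and
note that $\theta\ge\min(\epsilon,1)/3$. For $u\in[-1,1]$, let
$\RR_\epsilon(u)$ take the value $z\in\{-1,1\}$ with probability
$(1+\theta uz)/2$ \citep{Warner65}. Its mean is $\theta u$. It is
$\epsilon$-LDP because $(1+\theta)/(1-\theta)=e^\epsilon$.

\textbf{Resources.} In a non-interactive protocol each user sends one message,
which depends only on their own data, their own coins and public randomness.
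Privacy must hold for every value of the public randomness. Public randomness
is not counted as communication, and additional space means space beyond the
reports and the public randomness. The bounds of \citet{BBGK20} use the same
accounting: each bit there comes with an uncounted random Hadamard index, and
the frequency oracle rereads the stored bits and indices.

\section{Locally Private AUC from Random Groups}
\label{sec:groups}

In this section, we write a comparison as the expectation of a product in which
each factor depends on one user, and we build a protocol on this identity.

\textbf{Comparison as a product.} A \emph{seed} is a pair $\omega=(l,r)$, where
$l$ is uniform in $\{1,\dots,\alpha\}$ and, given $l$, the string $r$ is
uniform in $\{0,1\}^{l-1}$. It defines two functions with values in
$\{-1,0,1\}$:
\[
\phi^+_\omega(x)=x_l\,(-1)^{\langle r,x_{<l}\rangle},\qquad
\phi^-_\omega(y)=(1-y_l)\,(-1)^{\langle r,y_{<l}\rangle}.
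\]
The average over $r$ of the product of the two signs is $\II[x_{<l}=y_{<l}]$.
Hence
\begin{equation}
\label{eq:identity}
\EE\big[\phi^+_\omega(x)\phi^-_\omega(y)\big]
=\frac1\alpha\sum_{l=1}^\alpha\II[x_{<l}=y_{<l},\ x_l=1,\ y_l=0]
=\frac{\II[x>y]}{\alpha},
\end{equation}
since only the first position at which $x$ and $y$ differ can contribute.

\textbf{Algorithm.} Algorithm~\ref{algo:groups} draws $K$ seeds and assigns
each user to one of them at random. The user reports a randomized version of
their factor in \eqref{eq:identity}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One-bit LDP protocol for AUC}
\label{algo:groups}
\textbf{Public Parameters:} Privacy budget $\epsilon$, number of groups $K$.\;
\textbf{Public Randomness:} Seeds $\omega_1,\dots,\omega_K$ and a uniform group
$g_i\in\{1,\dots,K\}$ for each user $i$, all independent. Each group is
published as a list of its members.\;
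\BlankLine
Each user $i\in I^\pm$ sends
$z_i=\RR_\epsilon\big(\phi^\pm_{\omega_{g_i}}(s_i)\big)$\;
For each $k$, the server computes $Z^\pm_k=\sum_{i\in I^\pm:\,g_i=k}z_i$\;
Return $\displaystyle
\aucest=\frac{\alpha K}{\theta^2n^+n^-}\sum_{k=1}^KZ^+_kZ^-_k$\;
\end{algorithm}

\textbf{Analysis.} The estimate contains $K$ products of noisy sums, and we may
choose $K$ regardless of $d$. There is therefore nothing to prune. A large $K$
averages \eqref{eq:identity} over many seeds, while a small $K$ averages the
privacy noise over many users per group. The groups are dependent only because
no user can belong to two of them, and this can only lower the variance. It
thus suffices to bound the second moment of one product. This gives the
following theorem, proved in Appendix~\ref{app:groups}.

\begin{theorem}
\label{thm:main}
For all $\epsilon>0$ and $K\ge1$, Algorithm~\ref{algo:groups} is
$\epsilon$-LDP. On every dataset its output is unbiased and
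\begin{equation}
\label{eq:main}
\mse(\aucest)\le\frac{\alpha^2}{K}
\Big(1+\frac{K}{\theta^2n^+}\Big)\Big(1+\frac{K}{\theta^2n^-}\Big).
\end{equation}
Consequently, AUC has a non-interactive $\epsilon$-LDP protocol with MSE at
most $5\alpha^2/(\theta^2\nmin)$, in which each user sends one bit and the
server uses $O(n)$ operations and $O(1)$ additional words of memory. Drawing
the public randomness takes $O(n\log d)$ operations.
\end{theorem}

For $\epsilon=O(1)$ the MSE is $O(\alpha^2/\nmin\epsilon^2)$. An $\epsilon$-LDP
protocol is $(\epsilon,\delta)$-LDP for every $\delta$, so this one protocol
meets both rates in \eqref{eq:target} and all three resource bounds. Theorem~4
of \citet{BBGK20} follows.

\begin{remark}[Large privacy budgets]
For $\epsilon>1$, each user can act as $\lceil\epsilon\rceil$ users, each with
budget $\epsilon/\lceil\epsilon\rceil\ge1/2$. Replicating the dataset leaves
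the AUC unchanged, so Theorem~\ref{thm:main} gives MSE
$O(\alpha^2/\nmin\epsilon)$ with $\lceil\epsilon\rceil$ bits per user.
\end{remark}

\section{Locally Private AUC from Hierarchical Histograms}
\label{sec:hist}

In this section, we suppose that the server is handed noisy hierarchical
histograms, as in Theorem~3 of \citet{BBGK20}. For a binary string $p$, let
$h^\pm_p$ count the users of $I^\pm$ whose score has prefix $p$, and let
$\hat h^\pm_p$ be its estimate. Level $l$ consists of the strings of length
$l$.

\textbf{Algorithm.} For $t\in[0..d]$, let $F^\pm(t)$ count the scores in class
$I^\pm$ that are less than $t$. Then
\[
U=\sum_{t=0}^{d-1}\big(F^+(t+1)-F^+(t)\big)F^-(t),\qquad
F^\pm(t)=\sum_{l=1}^\alpha t_l\,h^\pm_{t_{<l}0}\quad(t<d).
\]
Define $\hat F^\pm(t)$ by putting $\hat h^\pm$ in the second formula. We
replace $\hat F^+$ by a nondecreasing function $G$. Set $G(0)=0$ and
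$G(d)=n^+$. Go through the dyadic intervals $[L,R)\subseteq[0,d)$ of length at
least $2$, longest first, and at the midpoint $m=(L+R)/2$ set
\begin{equation}
\label{eq:median}
G(m)=\med\big(G(L),\hat F^+(m),G(R)\big).
\end{equation}
The estimate of $U$ is
\[
\hat U=\sum_{t=0}^{d-1}\big(G(t+1)-G(t)\big)\hat F^-(t).
\]
Making a noisy distribution function monotone is a standard post-processing
step \citep[see e.g.][]{RTS24}, and $G$ plays a role similar to that of the
approximate quantiles of \citet{CM23}.

\textbf{Analysis.} The increments of $G$ are nonnegative and sum to $n^+$, so
the errors of $\hat F^-$ are averaged and cannot accumulate over the domain.
The error of $G$ at a point is controlled by the errors of $\hat F^+$ along a
single path of the tree. Appendix~\ref{app:hist} turns these two facts into the
next result.

\begin{theorem}
\label{thm:hist}
Suppose that every $\hat h^\pm_p$ is unbiased with variance at most $v^\pm$,
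that the levels of each tree are mutually independent, and that $\hat h^+$ is
independent of $\hat h^-$. Then
\[
\mse(\hat U)\le\alpha\big((n^+)^2v^-+5(n^-)^2v^+\big).
\]
\end{theorem}

Complementing all bits and exchanging the classes preserves $U$ and the
hypotheses, so we may arrange that $n^-\le n^+$. For $v^\pm=Cn^\pm\alpha$ the
bound then equals $Cn^+n^-\alpha^2(n+4\nmin)$. For every value of their
parameter $a>1$, this is below the bound
\[
Cn^+n^-\alpha^2\Big(2n+(4a+1)\nmin+\frac{21\sqrt{2nC\alpha}}{\sqrt a-1}\Big)
\]
that \citet{BBGK20} state for their pruned estimator. Their proof also uses
independence between the classes. We do not need their assumptions that
$\alpha\le\sqrt n$ and that the estimates within a level are pairwise
independent.

\textbf{Instantiating the histograms.} Using the Hadamard frequency oracle
\citep{BNST17,CKS19} on every level gives the following.

\begin{corollary}
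\label{cor:private}
Let $0<\epsilon\le1$ and $0<\delta\le1/e$. Without public randomness, AUC has
non-interactive protocols with MSE $O(\alpha^3/\nmin\epsilon^2)$ under
$\epsilon$-LDP and $O(\alpha^2\log(1/\delta)/\nmin\epsilon^2)$ under
$(\epsilon,\delta)$-LDP.
\end{corollary}

\section{Concluding Remarks}
\label{sec:conclu}

We have reduced the AUC theorem of \citet{BBGK20} to the identity
\eqref{eq:identity} and a variance computation. In both of our results the
simplification comes from changing the estimator; we do not reanalyze the
pruned one.

\textbf{Comparing the two approaches.} Algorithm~\ref{algo:groups} has the
better rate and meets all the resource bounds. It asks the members of a group
to use a common seed, whereas the Hadamard indices of \citet{BBGK20} are
independent across users. The estimator of Section~\ref{sec:hist} needs no such
coordination. However, as written it reads order $d$ counts, and the users in
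Corollary~\ref{cor:private} send $O(\alpha^2)$ bits each.

\textbf{Other kernels.} The proof of \eqref{eq:main} uses only
\eqref{eq:identity}, the bound $|\phi^\pm_\omega|\le1$ and the nonnegativity of
the kernel. It therefore holds, with $\gamma$ in place of $\alpha$, for the
two-sample $U$-statistic of any nonnegative kernel
$f(x,y)=\gamma\,\EE[\phi^+_\omega(x)\phi^-_\omega(y)]$ with $\gamma>0$ and
$|\phi^\pm_\omega|\le1$.

\appendix

\section{Details and Proofs for Random Group Protocol}
\label{app:groups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whatever the public randomness, each user releases a single output of
$\RR_\epsilon$, so the protocol is $\epsilon$-LDP.

Let $z_{ik}=z_i\,\II[g_i=k]$ and $\Omega=(\omega_1,\dots,\omega_K)$. Given
$\Omega$, the pairs $(g_i,z_i)$ of different users are independent, and for
$i\in I^\pm$,
\begin{equation}
\label{eq:moments}
\EE[z_{ik}\mid\Omega]=\frac\theta K\,\phi^\pm_{\omega_k}(s_i),\qquad
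\EE[z_{ik}^2\mid\Omega]=\frac1K.
\end{equation}
Below, $i,i'$ range over $I^+$ and $j,j'$ over $I^-$. Put
$W_k=Z^+_kZ^-_k=\sum_{i,j}z_{ik}z_{jk}$ and $c=\theta^2/(\alpha K^2)$, so that
$\aucest=\sum_kW_k/(cKn^+n^-)$.

\emph{Mean.} By \eqref{eq:moments} and \eqref{eq:identity},
$\EE[z_{ik}z_{jk}]=c\,\II[s_i>s_j]$. Thus $\EE W_k=cU$, and $\aucest$ is
unbiased.

\emph{Covariance.} Let $k\ne k'$. A user lies in only one group, so
$z_{ik}z_{jk}z_{i'k'}z_{j'k'}=0$ if $i=i'$ or $j=j'$. Otherwise the four users
are distinct, and given $\Omega$ the expectation factors into four means from
\eqref{eq:moments}. Applying \eqref{eq:identity} to the independent seeds
$\omega_k$ and $\omega_{k'}$ gives
\[
\EE[W_kW_{k'}]=c^2\sum_{i\ne i',\,j\ne j'}\II[s_i>s_j]\,\II[s_{i'}>s_{j'}]
\le(cU)^2=\EE W_k\,\EE W_{k'}.
\]
Hence $\var(\sum_kW_k)\le\sum_k\EE W_k^2$.

\emph{Second moment.} Expanding the square and using \eqref{eq:moments} with
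$|\phi^\pm_\omega|\le1$,
\[
\EE\big[(Z^\pm_k)^2\mid\Omega\big]
\le\frac{n^\pm}{K}+\Big(\frac{\theta n^\pm}{K}\Big)^2
=\Big(\frac{\theta n^\pm}{K}\Big)^2\Big(1+\frac{K}{\theta^2n^\pm}\Big).
\]
Given $\Omega$, the sums $Z^+_k$ and $Z^-_k$ are independent, so $\EE W_k^2$ is
at most the product of these two bounds. Therefore
\[
\var(\aucest)\le
\Big(\frac{\alpha K}{\theta^2n^+n^-}\Big)^2\,K\,
\Big(\frac{\theta^2n^+n^-}{K^2}\Big)^2
\Big(1+\frac{K}{\theta^2n^+}\Big)\Big(1+\frac{K}{\theta^2n^-}\Big),
\]
which is \eqref{eq:main}.

\emph{Choice of $K$.} Let $\nu=\theta^2\nmin$. If $\nu<1$, the server outputs
$1/2$, whose squared error is at most $1/4\le5\alpha^2/\nu$. Otherwise take
$K=\lceil\nu\rceil\in[\nu,2\nu]$. The right side of \eqref{eq:main} is then at
most $\alpha^2(1/K+2/\nu+K/\nu^2)\le5\alpha^2/\nu$.

\emph{Resources.} Each $z_i$ is one bit. The server reads the bits group by
group, keeping the current $Z^+_k$ and $Z^-_k$ and the running sum of the
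$W_k$. These are three integers of absolute value at most $n^2$. Since
$K\le n$, the pass takes $O(n)$ operations. Drawing and listing the groups and
seeds takes $O(n+K\alpha)=O(n\log d)$ operations.
\end{proof}

\section{Details and Proofs for Histogram Estimator}
\label{app:hist}

\subsection{Proof of Theorem~\ref{thm:hist}}

We use the maximal inequality of \citet{Doob53}: if $S_1,\dots,S_\alpha$ are
the partial sums of independent centered random variables with finite variance,
then $\EE\max_lS_l^2\le4\,\EE S_\alpha^2$.

\begin{proof}
\emph{Error of $G$.} Fix $t\in[0..d-1]$, and consider the nested dyadic
intervals leading from $[0,d)$ to $[t,t+1)$. For $1\le l\le\alpha$, the $l$-th
interval has midpoint $m_l=t_{<l}10\cdots0$. Let
$\Delta_l=\hat F^+(m_l)-F^+(m_l)$.

As $F^+$ is nondecreasing, $F^+(m)=\med(F^+(L),F^+(m),F^+(R))$ for
$L\le m\le R$. A median changes by at most the largest change in its arguments.
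So, by \eqref{eq:median}, the absolute error of $G$ at $m_l$ is at most the
maximum of $|\Delta_l|$ and its absolute errors at the two endpoints of the
$l$-th interval. Since $G$ is exact at $0$ and $d$, induction on $l$ gives
\[
|G(t+1)-F^+(t+1)|\le\max_l|\Delta_l|.
\]
Let $e_l=\hat h^+_{t_{<l}0}-h^+_{t_{<l}0}$ and $S_l=\sum_{q\le l}t_qe_q$. The
$e_l$ are centered, and they are independent because they lie on different
levels. By the definition of $\hat F^+$, we have
$\Delta_l=S_{l-1}+e_l=S_l+(1-t_l)e_l$. From $(x+y)^2\le\frac54x^2+5y^2$ and the
maximal inequality,
\begin{equation}
\label{eq:G}
\EE\big(G(t+1)-F^+(t+1)\big)^2
\le\frac54\cdot4\sum_lt_lv^++5\sum_l(1-t_l)v^+=5\alpha v^+.
\end{equation}

\emph{Error of $\hat U$.} Each step \eqref{eq:median} places $G(m)$ between
$G(L)$ and $G(R)$, so the weights $w_t=G(t+1)-G(t)$ are nonnegative and sum to
$n^+$. Counting by negative users, we have
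$\sum_tw_tF^-(t)=\sum_{j\in I^-}(n^+-G(s_j+1))$ and
$U=\sum_{j\in I^-}(n^+-F^+(s_j+1))$. Thus $\hat U-U=E^-+E^+$, where
\[
E^-=\sum_tw_t\big(\hat F^-(t)-F^-(t)\big),\qquad
E^+=\sum_{j\in I^-}\big(F^+(s_j+1)-G(s_j+1)\big).
\]
Given $\hat h^+$, the weights and $E^+$ are fixed, while each
$\hat F^-(t)-F^-(t)$ is centered with variance at most $\alpha v^-$. It follows
that $\EE[E^-E^+]=0$ and, by Cauchy--Schwarz, that
$\EE(E^-)^2\le(n^+)^2\alpha v^-$. Cauchy--Schwarz and \eqref{eq:G} give
$\EE(E^+)^2\le5(n^-)^2\alpha v^+$. Adding the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:private}}

Releasing the outputs of $\alpha$ independent $\epsilon_0$-LDP randomizers is
$\alpha\epsilon_0$-LDP. By advanced composition \citep{DRV10}, it is also
$(\epsilon',\delta)$-LDP with
$\epsilon'=\epsilon_0\sqrt{2\alpha\ln(1/\delta)}
+\alpha\epsilon_0(e^{\epsilon_0}-1)$.

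\begin{proof}
For each level $l$, a user with score $s$ draws a fresh uniform
$r\in\{0,1\}^l$ and sends $r$ together with
$z=\RR_{\epsilon_0}((-1)^{\langle r,s_{\le l}\rangle})$. Let
$\theta_0=(e^{\epsilon_0}-1)/(e^{\epsilon_0}+1)$. For $p\in\{0,1\}^l$, the
quantity $z(-1)^{\langle r,p\rangle}/\theta_0$ has mean $\II[s_{\le l}=p]$ and
absolute value $1/\theta_0$. Let $\hat h^\pm_p$ be its sum over the users in
$I^\pm$. Theorem~\ref{thm:hist} applies with $v^\pm=n^\pm/\theta_0^2$, so
$\hat U/(n^+n^-)$ has MSE at most $6\alpha/(\theta_0^2\nmin)$.

For $\epsilon$-LDP take $\epsilon_0=\epsilon/\alpha$. For
$(\epsilon,\delta)$-LDP take
$\epsilon_0=\epsilon/\sqrt{8\alpha\ln(1/\delta)}$, which gives
$\epsilon'\le\epsilon/2+2\alpha\epsilon_0^2\le\epsilon$. In both cases
$\theta_0\ge\epsilon_0/3$, and the stated rates follow.
\end{proof}

\end{document}
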